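# How Much Compression Can Local-Training ADMM Tolerate? Three Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LT-ADMM-CC, the distributed learning algorithm of Ren, Bastianello, Johansson and Parisini, as a function of the second-moment constant $p$ of its unbiased compressor. The existing convergence proof requires $p<7/5$. We show that the optimally tuned algorithm goes through three transitions. For $p<7/3$ it needs $\Theta(\sqrt{\kappa\chi})$ rounds per digit of accuracy on every network, where $\kappa$ and $\chi$ are the condition numbers of the costs and of the graph. This is the optimal order even without compression. For $7/3<p<3$ it still converges linearly, but needs $\Theta(\kappa\chi)$ rounds on long rings. With random sparsification, mean-square convergence is achievable exactly when $p<3$, and convergence in mean exactly when $p<2+\sqrt2$. Between these last two values, the iterates can converge linearly with probability one while their mean-square error is unbounded.

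## I. Introduction

Agents that train a model over a peer-to-peer network can save communication by transmitting less often or by transmitting shorter messages. The first approach is *local training* [2], [3]. The second is *compression*, which is compatible with exact convergence when the agents compress differences from a shared memory [4].

For strongly convex costs, the compressed methods of [5]–[7] converge linearly. At a fixed compression level, their guarantees are of order $\kappa\chi$ rounds per digit, against the optimal uncompressed order $\sqrt{\kappa\chi}$ [8]. Direct acceleration is raised as a goal in [5]. Faster compressed gossip has been studied for averaging and online learning [9], [10], and inner loops of repeated compression can emulate exact messages [11]. Other analyses, including one for compressed ADMM, impose a sufficient upper bound on the compression error [12], [13].

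The algorithm LT-ADMM-CC [1] combines local training, variance reduction and compression. It has two compression memories, which it treats differently. The memory of the models is damped by a tunable factor. The memory of the edge variables is simply overwritten, and the decoded edge variables are fed back into the ADMM state. The theorem in [1] assumes "bounded $p$". Its proof needs a nonnegative matrix with diagonal entry $5(p-1)/2$ to have spectral radius below one, and hence needs $p<7/5$.

We ask whether this restriction belongs to the proof or to the algorithm. An overwritten memory that tracks a fixed vector can fail at $p=2$, which suggests a limit of $2$. The answer is different, because ADMM absorbs half of the edge error into its dual variable. Our contributions are the following.

- **Convergence.** For every $p<3$, the unmodified algorithm can be tuned to converge linearly in mean square on every network. Under the standard compressor assumption, the constant $3$ cannot be raised, even for almost sure convergence.
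- **Acceleration.** The algorithm attains the order $\sqrt{\kappa\chi}$ when $p<(6+R)/(2+R)$, where $R\le1$ is the largest effective resistance of an edge. This threshold is exact when all edges have the same resistance. On rings, crossing it squares the round complexity.
- **Heavy tails.** With random sparsification, convergence in mean has its own exact threshold, $2+\sqrt2$, on every problem instance.

Several tools are borrowed. The estimate for the damped memory follows [4], and primal-dual cross terms in Lyapunov functions appear in [14]. Effective resistances govern the randomized dual method of [15]. Our rate lower bound uses the mean-square loop-gain viewpoint of [16]. That multiplicative noise produces heavy tails goes back to [17], and was observed for consensus networks in [18].

## II. Algorithm and Analysis

### A. Problem formulation

A network of $N\ge2$ agents seeks

$$x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^N f_i(x),\qquad f_i=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}.$$

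**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, and each $f_{i,h}$ is $L$-smooth.

**Assumption 2.** The graph is undirected and connected.

**Assumption 3.** For some $p>1$ and all $x$, the compressor satisfies $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)\|^2\le p\|x\|^2$. Every compressor call and every batch uses fresh, independent randomness.

This is the setting of [1], with smoothness of the individual losses and independence between calls made explicit.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of the graph Laplacian $\mathbf L$, with orthonormal eigenvectors $\varphi_1,\dots,\varphi_N$. Set $\kappa=L/\mu$ and $\chi=\lambda_N/\lambda_2$. The effective resistance of an edge is

$$R_{ij}=\sum_{l\ge2}\frac{(\varphi_l(i)-\varphi_l(j))^2}{\lambda_l}\in(0,1].$$

We write $R$ and $\underline R$ for its maximum and minimum over the edges.

The compressor *Rand-$k$* keeps a uniformly random set of $n/p$ coordinates and multiplies them by $p$. It satisfies Assumption 3 with equality.

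### B. The algorithm

LT-ADMM-CC starts from deterministic models $x_{i,0}$, with $z_{ij,0}=x_{i,0}$ and $u_{i,0}=s_{ij,0}=0$. In round $k$, agent $i$ sets $\phi_i^0=x_{i,k}$ and computes

$$\phi_i^{t+1}=\phi_i^t-\gamma g_i^t-\beta\Big(r^2\rho|\mathcal N_i|x_{i,k}-r\sum_{j\in\mathcal N_i}z_{ij,k}\Big),\qquad x_{i,k+1}=\phi_i^\tau. \tag{1}$$

Here $g_i^t$ is a SAGA-type estimator [19], built from a uniformly random batch $\mathcal B_i$ of fixed size:

$$g_i^t=\frac1{|\mathcal B_i|}\sum_{h\in\mathcal B_i}\big(\nabla f_{i,h}(\phi_i^t)-\nabla f_{i,h}(\tilde\phi_{i,h})\big)+\frac1{m_i}\sum_{h=1}^{m_i}\nabla f_{i,h}(\tilde\phi_{i,h}).$$

All table points $\tilde\phi_{i,h}$ are reset to $x_{i,k}$ when the round starts. After step $t$, those in the batch move to $\phi_i^{t+1}$. The remaining updates are

$$\begin{aligned}
\hat x_{i,k}&=u_{i,k}+\mathcal C(x_{i,k}-u_{i,k}),\qquad u_{i,k+1}=(1-\eta)u_{i,k}+\eta\hat x_{i,k},\\
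\hat z_{ij,k}&=s_{ij,k}+\mathcal C(z_{ij,k}-s_{ij,k}),\qquad s_{ij,k+1}=\hat z_{ij,k},\\
z_{ij,k+1}&=\tfrac12(\hat z_{ij,k}-\hat z_{ji,k})+r\rho\,(x_{i,k+1}-\hat x_{i,k+1}+\hat x_{j,k+1}).
\end{aligned}\tag{2}$$

A *tuning* is a choice of $\gamma,\beta,r,\rho>0$, $\eta\in(0,1]$ and an integer $\tau\ge1$. We use the combinations

$$\alpha=\gamma\tau,\qquad \theta=\tau\beta r^2\rho .$$

### C. Convergence analysis

Let $X_k$ stack the models, and let $X^*=\mathbf 1\otimes x^*$. A run *has time constant* $\mathcal T\ge1$ if, for some finite $C_0$,

$$\mathbb E\|X_k-X^*\|^2\le C_0(1-1/\mathcal T)^k\quad\text{for all }k.$$

Then $\mathcal T\log(C_0/\varepsilon)$ rounds suffice for accuracy $\varepsilon$. Define

$$p_{\rm acc}(R)=\frac{6+R}{2+R}\in[7/3,\,3).$$

All proofs are in the Appendix.

**Theorem 1 (upper bounds).** *Let Assumptions 1–3 hold. Fix any $\tau\ge1$ and set $\eta=1/p$.*

*(i) If $p<p_{\rm acc}(R)$, there is $c=c(p,R)>0$ such that the choice*

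$$\theta=c^2/\lambda_N,\qquad \alpha=\min\{c\tau^{1/4}/L,\ (\chi\mu L)^{-1/2}\}$$

*gives $\mathcal T=O(\sqrt{\kappa\chi}+\kappa\tau^{-1/4})$. In particular, $\mathcal T=O(\sqrt{\kappa\chi})$ when $\tau\ge(\kappa/\chi)^2$.*

*(ii) If $p<3$, there is $c=c(p)>0$ such that $\theta=c^2/(\kappa\lambda_N)$ and $\alpha=c/L$ give $\mathcal T=O(\kappa\chi)$.*

*The hidden constants depend on the same quantities as $c$. If $p<7/3$, all constants can be taken to depend on $p$ only.*

**Theorem 2 (lower bounds).** *Use Rand-$k$ with $1<p<3$, and put $R^\star=2(3-p)/(p-1)$. For every connected graph and all $0<\mu\le L$, there are quadratic costs satisfying Assumption 1 with the following property. If any tuning, started from $X_0=0$, has time constant $\mathcal T$, then:*

*(i) $\mathcal T\ge\frac14\sqrt{\kappa\chi}$.*

*(ii) If $p>p_{\rm acc}(\underline R)$, that is, if $\underline R>R^\star$, then $\mathcal T\ge\frac14(\underline R/R^\star-1)\,\kappa$.*

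*(iii) If the graph is a ring and $p>p_{\rm acc}(R)$, then $\mathcal T\ge\frac1{16}(R-R^\star)^2\kappa\chi$.*

Trees and edge-transitive graphs have $\underline R=R$. On each such graph, the best worst-case time constant therefore changes from order $\sqrt\kappa$ to order $\kappa$ exactly at $p_{\rm acc}(R)$.

**Theorem 3 (limits of convergence).** *Let Assumptions 1–3 hold, let $X_0\ne X^*$, and consider tunings with $\gamma<2/L$. With Rand-$k$:*

*(i) If $p\ge3$, no tuning converges in mean square. More precisely,*

$$\limsup_{k\to\infty}\Big(\frac2{p-1}\Big)^k\,\mathbb E\|X_k-X^*\|^2>0 .$$

*(ii) If $p\ge2+\sqrt2$, no tuning gives $\mathbb E\|X_k-X^*\|\to0$.*

*(iii) If $p<2+\sqrt2$, then for every $\tau$ some tuning gives linear convergence to $X^*$, both in mean and almost surely.*

*Finally, let $\mathcal C(x)=x+\sqrt{(p-1)/n}\,\|x\|\,\mathsf g$, where $\mathsf g$ is a standard Gaussian vector.*

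*(iv) If $n\ge3$, $p>3+4/(n-2)$ and $X_0\ne0$, then for every tuning $(X_k)$ is almost surely unbounded.*

## III. Examples and Comparison

The statements in this section follow from the analysis. We report no simulations.

### A. Rings and specific compressors

A ring has $R=1-1/N$, so $p_{\rm acc}=(7N-1)/(3N-1)$. With Rand-$k$, the best achievable behavior is as follows. Time constants are worst-case over the costs.

| Compression level | Best achievable behavior |
|---|---|
| $p<p_{\rm acc}$ | $\mathcal T=\Theta(\sqrt{\kappa\chi})$ |
| $p_{\rm acc}<p<3$ | $\mathcal T=\Theta(\kappa\chi)$ |
| $3\le p<2+\sqrt2$ | Linear in mean and almost surely, but no mean-square convergence |
| $p\ge2+\sqrt2$ | No convergence in mean |

The experiments in [1] use a ring with $N=10$ and $n=5$, for which $p_{\rm acc}=69/29\approx2.38$. Keeping three or four coordinates falls in the first row, keeping two falls in the second, and keeping one falls in the last. Keeping three coordinates out of ten would fall in the third row.

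The $b$-bit quantizer of [1] has more structure than its constant $p$ records. For $b\ge2$, it allows linear mean-square convergence in every dimension (Remark 1 in the Appendix).

### B. Comparison

For fixed $p>1$, the bounds in [5]–[7] contain a term of order $\kappa\chi$. Theorem 1(i) reduces this to $\sqrt{\kappa\chi}$, the order of the black-box lower bound in [8]. It does so without an inner communication loop, and the admissible range $p<7/3$ is independent of the network and of the costs.

The methods of [5]–[7] accept every $p$, and Theorem 3 shows that LT-ADMM-CC does not. Averaging $\lceil p\rceil$ independent compressor outputs brings the constant below $2$, at the price of that many messages. Also, we do not claim optimal gradient complexity: Theorem 1(i) uses many local steps when $\kappa\gg\chi$, although $\tau=1$ suffices when $\kappa\le\chi$.

## IV. Concluding Remarks

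The overwritten edge memory places limits on LT-ADMM-CC that tuning cannot remove. Acceleration is lost at a level set by effective resistance, and mean-square convergence is lost at $p=3$. For Rand-$k$, convergence in mean is lost at $p=2+\sqrt2$.

We have not determined the rate at $p=p_{\rm acc}$, or the exact acceleration threshold when $\underline R<R$. It also remains open whether Rand-$k$ can converge almost surely beyond $2+\sqrt2$.

## Appendix

### A. Preliminary transformation

Define $(AX)_{ij}=x_i$ and $(PZ)_{ij}=z_{ji}$, and let

$$\Pi_\pm=\tfrac12(I\pm P),\qquad B=\sqrt\theta\,\Pi_-A,\qquad B_+=\sqrt\theta\,\Pi_+A,\qquad \vartheta=\theta\lambda_N .$$

Kronecker factors $I_n$ are omitted. We have $B^\top B=\theta\mathbf L/2$, so the nonzero singular values of $B$ are $\varsigma_l=\sqrt{\theta\lambda_l/2}$, $l\ge2$. The maximum degree is at most $\lambda_N$, so $\|B\|^2,\|B_+\|^2\le\vartheta$.

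With capital letters for stacked variables, put

$$(\zeta_k,\ w_k,\ e_k)=\frac{\sqrt\theta}{r\rho}\,\big(Z_k,\ Z_k-S_k,\ \hat Z_k-Z_k\big),$$

$$\xi_k=\hat X_k-X_k,\qquad \mathbf x_k=X_k-X^*,\qquad \Delta_k=X_{k+1}-X_k.$$

All these variables have finite second moments, by induction. From (2),

$$\zeta_{k+1}=\Pi_-(\zeta_k+e_k)+(B_+-B)X_{k+1}-2B\xi_{k+1}.$$

Since $w_{k+1}=\zeta_{k+1}-\zeta_k-e_k$, this gives

$$w_{k+1}=-\Pi_+e_k+b_k,\qquad b_k=-\Pi_+\zeta_k+(B_+-B)X_{k+1}-2B\xi_{k+1}. \tag{3}$$

It also gives $\Pi_+\zeta_k=B_+X_k$ for $k\ge1$. This identity holds for $k=0$ as well when $X_0=0$. Equation (4) and the lemmas below refer to these values of $k$. For them, the penalty term in (1) adds $B^\top(\zeta_k-BX_k)/\tau$ at each local step.

Let $F(X)=\sum_if_i(x_i)$ and

$$f(\mathbf x)=F(X^*+\mathbf x)-F(X^*)-\langle\nabla F(X^*),\mathbf x\rangle .$$

Let $Q$ be the orthogonal projector onto the range of $B$. Since $\sum_i\nabla f_i(x^*)=0$, there is $a^*$ in that range with $B^\top a^*=\alpha\nabla F(X^*)$. Set

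$$a_k=Q\zeta_k-a^*,\qquad y_k=B^\top(a_k-B\mathbf x_k).$$

Then $\mathbf x_{k+1}$ results from $\tau$ stochastic gradient steps on $\psi_k=f-\langle y_k,\cdot\rangle/\alpha$, started at $\mathbf x_k$. Moreover,

$$\begin{aligned}
a_{k+1}&=a_k-B\mathbf x_{k+1}+\nu_k,\qquad \nu_k=Qe_k-2B\xi_{k+1},\\
y_{k+1}&=y_k+B^\top(\nu_k-B\mathbf x_k-2B\Delta_k),\\
b_k&=B_+\Delta_k-B\mathbf x_{k+1}-2B\xi_{k+1}.
\end{aligned}\tag{4}$$

Let $\mathbb E_k$ condition on the history through $\hat X_k$ and $Z_k$, before $\hat Z_k$ and the batches of round $k$ are drawn. Under this conditioning, the blocks of $e_k$ are centered, mutually independent, and independent of $(X_{k+1},\xi_{k+1})$. Both $\xi_{k+1}$ and $\nu_k$ remain centered when $X_{k+1}$ is also given.

The diagonal blocks of $\Pi_+$ are $\frac12I$, and those of $Q$ are $\frac12R_{ij}I$. With $\omega=(p-1)/2$, we obtain

$$\mathbb E_k\|w_{k+1}\|^2\le\omega\|w_k\|^2+\mathbb E_k\|b_k\|^2,\qquad \mathbb E_k\|Qe_k\|^2\le R\omega\|w_k\|^2. \tag{5}$$

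For Rand-$k$, the first relation is an equality, and it holds separately in each of the $n$ coordinates.

### B. Key bounds

In Lemma 1 and in the proof of Lemma 2, we drop the index $k$, mark index $k+1$ by $+$, and write $\mathbb E$ for $\mathbb E_k$. Let $\phi^t$ be the stacked local iterate minus $X^*$, and define

$$V_t=\mathbb E\|\alpha\nabla f(\phi^t)-y\|^2,\qquad V=V_0,\qquad G=\frac\gamma L\sum_{t<\tau}\mathbb E\|\nabla f(\phi^t)\|^2 .$$

**Lemma 1.** *If $\ell:=\gamma L\tau^{3/4}\le1/8$, then*

$$\max\{V_\tau,\|\mathbb E\Delta\|^2\}\le(1+\ell)V,\qquad \mathbb E\|\Delta\|^2\le3V,\qquad \|\mathbb E\Delta-y\|^2\le\alpha LG, \tag{6}$$

$$\mathbb E\big[\|\mathbf x^+\|^2+2\alpha f(\mathbf x^+)\big]+V_\tau+G\le\|\mathbf x\|^2+2\mathbb E\langle y,\mathbf x^+\rangle+5\ell V. \tag{7}$$

*Proof.* Write $\phi^{t+1}=\phi^t-\gamma(\nabla\psi(\phi^t)+\mathsf n_t)$, where the $\mathsf n_t$ are martingale differences. Let $\sigma^2=\max_{t<\tau}\mathbb E\|\mathsf n_t\|^2$ and $V_{\max}=\max_{t\le\tau}V_t$.

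Every table point is an iterate of the current round. Smoothness and Doob's inequality, applied to each agent, give

$$\mathbb E\|\mathsf n_t\|^2\le L^2\sum_i\mathbb E\max_{j\le t}\|\phi_i^t-\phi_i^j\|^2\le L^2(2V_{\max}+32\gamma^2\tau\sigma^2).$$

As $\gamma^2L^2\tau\le1/64$, it follows that $\sigma^2\le4L^2V_{\max}$.

Let $\bar\phi^t$ be exact gradient descent on $\psi$ from $\mathbf x$, and let $\bar V_t=\alpha^2\|\nabla\psi(\bar\phi^t)\|^2$. By cocoercivity, the gradient step is nonexpansive and $\bar V_t$ is nonincreasing, with $\bar V_0=V$. Hence $\mathbb E\|\phi^t-\bar\phi^t\|^2\le\tau\gamma^2\sigma^2$, and

$$\big|V_t^{1/2}-\bar V_t^{1/2}\big|\le\alpha L\gamma\sqrt\tau\,\sigma\le2\ell^2V_{\max}^{1/2}.$$

This yields first $V_{\max}^{1/2}\le\frac{32}{31}V^{1/2}$ and then $|V_t-\bar V_t|\le\ell V$. Consequently,

$$V_\tau-2\ell V\le V_t\le(1+\ell)V,\qquad \sigma^2\le5L^2V. \tag{8}$$

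Now (6) follows from (8), Cauchy–Schwarz, and the identities

$$\Delta=-\gamma\sum_{t<\tau}(\nabla\psi(\phi^t)+\mathsf n_t),\qquad \mathbb E\Delta-y=-\gamma\sum_{t<\tau}\mathbb E\nabla f(\phi^t).$$

For (7), the descent lemma gives

$$\alpha\tau\,\mathbb E[\psi(\phi^t)-\psi(\phi^{t+1})]\ge V_t-\tfrac{\gamma L}2(V_t+\alpha^2\sigma^2)\ge V_t-\ell V .$$

Therefore

$$\alpha\mathbb E\psi(\phi^t)\ge\alpha\mathbb E\psi(\mathbf x^+)+\frac1\tau\sum_{j=t}^{\tau-1}V_j-\ell V .$$

Since $f(0)=0$ and $\nabla f(0)=0$, convexity and smoothness give $\langle\nabla\psi(\phi),\phi\rangle\ge\psi(\phi)+\|\nabla f(\phi)\|^2/(2L)$. Thus

$$\mathbb E\|\phi^{t+1}\|^2\le\mathbb E\|\phi^t\|^2-\frac{2\alpha}\tau\mathbb E\psi(\phi^t)-\frac\gamma L\mathbb E\|\nabla f(\phi^t)\|^2+\frac{V_t}{\tau^2}+\gamma^2\sigma^2 .$$

Summing over $t$ and inserting the previous bound,

$$\mathbb E\big[\|\mathbf x^+\|^2+2\alpha\psi(\mathbf x^+)\big]+G+\sum_{j<\tau}\frac{2j+1}{\tau^2}V_j\le\|\mathbf x\|^2+3\ell V .$$

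The weights $(2j+1)/\tau^2$ sum to one, so (8) gives (7). ∎

The next lemma controls the whole algorithm except the edge memory. It holds for every $p$.

**Lemma 2.** *Fix $K\ge0$ and $\delta\in(0,\frac12]$. There is $c=c(p,K,\delta)>0$ with the following property. Suppose that $\eta=1/p$, $\ell\le c$ and $\vartheta\le c^2$, and that either $K\le2-2\delta$ or $\vartheta\le c\alpha\mu$. Put*

$$\epsilon=c\min\{\alpha\mu,\ \varsigma_2^2/(\alpha L)\}.$$

*Then there are integrable functions $W_k\ge\frac14\|\mathbf x_k\|^2$ of the history such that*

$$\mathbb E_k\big[W_{k+1}+K\|b_k\|^2\big]\le(1-\epsilon/4)W_k+(R\omega+\delta)\|w_k\|^2, \tag{9}$$

$$\mathbb E_k\|b_k\|^2\le C(p,\delta)\,\vartheta\,W_k. \tag{10}$$

*Proof.* Constants in $O(\cdot)$ depend only on $p$. We take $c\le\delta/(10p)$ and $Kc\le1/4$. A minimum is at most the geometric mean, so $\epsilon\le c\varsigma_2\le c$. Define

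$$D=\|X_k-U_{k+1}\|^2,\qquad \Xi=\|B\mathbf x\|^2+V+D+\|w\|^2 .$$

*Step 1: compression errors.* We have $X_{k+1}-U_{k+2}=(1-\eta)(X_{k+1}-U_{k+1})-\eta\xi^+$ and $(1-\eta)^2+\eta^2(p-1)=1-1/p$. Young's inequality and (6) give

$$\mathbb ED^+\le\Big(1-\frac1{2p}\Big)D+6pV,\qquad \mathbb E\|\xi^+\|^2\le(p-1)(2D+6V). \tag{11}$$

By (4)–(6) and (11),

$$\begin{gathered}
\mathbb E\|b+B\mathbf x\|^2\le O(\vartheta)(V+D),\qquad \mathbb E\|y^+-y\|^2\le O(c^2)\Xi,\\
\mathbb E\|\nu\|^2\le R\omega\|w\|^2+O(c^2)\Xi .
\end{gathered}\tag{12}$$

Recall that $V^+=\|\alpha\nabla f(\mathbf x^+)-y^+\|^2$. The triangle inequality in $L^2$ now gives

$$\mathbb E\|b\|^2\le\|B\mathbf x\|^2+O(c)\Xi,\qquad \mathbb EV^+\le V_\tau+O(c)\Xi. \tag{13}$$

*Step 2: energy.* Let $H=\|\mathbf x\|^2+2\alpha f(\mathbf x)+\|a\|^2+V$. Add to (7) the identity

$$\mathbb E\|a^+\|^2=\|a\|^2-2\mathbb E\langle a,B\mathbf x^+\rangle+\mathbb E\|B\mathbf x^+\|^2+\mathbb E\|\nu\|^2 .$$

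The terms in $\langle a,B\mathbf x^+\rangle$ cancel. Also $\|B\mathbf x^+\|^2-2\langle B\mathbf x,B\mathbf x^+\rangle=\|B\Delta\|^2-\|B\mathbf x\|^2$. With (12) and (13), we get

$$\mathbb EH^+\le H-2\alpha f(\mathbf x)-G-V-\|B\mathbf x\|^2+R\omega\|w\|^2+O(c)\Xi. \tag{14}$$

*Step 3: Lagrangian.* Let $\Lambda=\langle a,B\mathbf x\rangle-\alpha f(\mathbf x)$. By convexity of $f$,

$$\mathbb E\Lambda^+\le\Lambda+\langle B^\top a-\alpha\nabla f(\mathbf x),\mathbb E\Delta\rangle-\mathbb E\|B\mathbf x^+\|^2 .$$

Substituting $B^\top a=y+B^\top B\mathbf x$ and using (6),

$$\mathbb E\Lambda^+\le\Lambda+V-\|B\mathbf x\|^2+O(c)\Xi. \tag{15}$$

This converts the dissipation $V$ in (14) into a second copy of $\|B\mathbf x\|^2$, which is needed to reach the exact threshold.

*Step 4: cross term.* Let $J=-\langle B^\dagger a,\mathbf x\rangle$, where $B^\dagger$ is the pseudoinverse. We have $\|B^\dagger\|=1/\varsigma_2$ and $\langle B^\dagger a,y\rangle=\|a\|^2-\langle a,B\mathbf x\rangle$. By (4) and (6),

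$$\begin{aligned}
\mathbb EJ^+&\le J-\langle B^\dagger a,\mathbb E\Delta\rangle+\mathbb E\|\mathbf x^+\|^2\\
&\le J-\tfrac12\|a\|^2+\|B\mathbf x\|^2+\frac{\alpha L}{\varsigma_2^2}G+2\|\mathbf x\|^2+6V .
\end{aligned}\tag{16}$$

*Step 5: combination.* Set

$$W=H+(1-\delta)\Lambda+\epsilon J+\frac\delta{12p}D .$$

Since $|\Lambda|\le H/2$ and $\epsilon|J|\le H/4$, we have $H/4\le W-\frac\delta{12p}D\le2H$. Together with the first bound in (12), this proves (10).

Now combine (11) and (13)–(16). The coefficient of $G$ is nonpositive by the choice of $\epsilon$, so

$$\begin{aligned}
\mathbb E[W^++K\|b\|^2]\le{}&W-2\alpha f(\mathbf x)+2\epsilon\|\mathbf x\|^2-\frac\epsilon2\|a\|^2-\frac\delta2V-\frac\delta{24p^2}D\\
&-(2-\delta-K)\|B\mathbf x\|^2+R\omega\|w\|^2+(1+K)O(c)\Xi .
\end{aligned}$$

Choose $c$ so that the last term is at most $\delta\Xi/(48p^2)$. The coefficient of $\|B\mathbf x\|^2$ is then at most $K-2+2\delta$. Under either alternative in the statement, this term contributes at most $\frac14\alpha\mu\|\mathbf x\|^2$.

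Finally, $2\alpha f(\mathbf x)\ge\alpha f(\mathbf x)+\frac12\alpha\mu\|\mathbf x\|^2$ and $\epsilon\le\min\{\alpha\mu/10,\ \delta/(10p)\}$. The right-hand side is therefore at most

$$W-\frac\epsilon2H-\frac\epsilon4\cdot\frac\delta{12p}D+(R\omega+\delta)\|w\|^2,$$

which gives (9). ∎

The last lemma shows that errors in the edge memory are visible in the models. Let $\Omega_k$ be the event that each agent draws the same batch at all $\tau$ steps of round $k$. It is independent of the preceding history and has a fixed positive probability.

**Lemma 3.** *Let $\gamma<2/L$. There is a constant $C$, independent of $k$, such that*

$$\|\alpha\nabla f(\mathbf x_k)-y_k\|\le C\|\Delta_k\|\quad\text{on }\Omega_k. \tag{17}$$

*For Rand-$k$ and $q\in\{1,2\}$, moreover,*

$$\mathbb E\|w_k\|^q\le C\,\mathbb E\big[\|\mathbf x_{k+1}\|^q+\|\mathbf x_{k+2}\|^q\big]. \tag{18}$$

*Proof.* On $\Omega_k$, the table points in the batch always equal the current iterate, and the others stay at $x_{i,k}$. Local training is thus exact gradient descent on a function $\tilde\psi$, obtained from $\psi_k$ by linearizing the unsampled losses at the starting point.

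This function is $L$-smooth, and its gradient at $\mathbf x_k$ is $v=\nabla\psi_k(\mathbf x_k)$. Every step decreases it, so

$$\gamma(1-\gamma L/2)\|v\|^2\le\tilde\psi(\mathbf x_k)-\tilde\psi(\mathbf x_{k+1})\le\|v\|\|\Delta_k\|+\tfrac L2\|\Delta_k\|^2 .$$

This proves (17). As $\Omega_k$ is independent of $y_k$, it follows that $\mathbb E\|y_k\|^q\le C\,\mathbb E[\|\mathbf x_k\|^q+\|\mathbf x_{k+1}\|^q]$.

By (4), $y_{k+1}$ is the centered vector $B^\top e_k$ plus a conditionally independent vector. Symmetrization with an independent copy of $e_k$ gives $\mathbb E_k\|B^\top e_k\|^q\le2^q\,\mathbb E_k\|y_{k+1}\|^q$. For each block, Jensen's inequality gives

$$\mathbb E_k\|B^\top e_k\|^q\ge(\theta/2)^{q/2}\,\mathbb E_k\|e_{ij,k}\|^q .$$

For Rand-$k$, each entry of $e_k$ is the corresponding entry of $w_k$ times $pI-1$, where $I$ is Bernoulli$(1/p)$. Hence $\|w_k\|^q\le C\,\mathbb E_k\|y_{k+1}\|^q$, and (18) follows. ∎

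### C. Proof of Theorem 1

Since $p<3$, we have $\omega<1$. Take $K=(R\omega+2\delta)/(1-\omega)$. Whenever Lemma 2 applies, (5) and (9) give

$$\mathbb E_k\big[W_{k+1}+K\|w_{k+1}\|^2\big]\le(1-\epsilon/4)W_k+(K-\delta)\|w_k\|^2 .$$

The run therefore has time constant $\max\{4/\epsilon,\ K/\delta\}$. The same argument works with $R$ replaced by its upper bound $1$.

*(i)* The condition $p<p_{\rm acc}(R)$ is equivalent to $R\omega/(1-\omega)<2$. We can thus choose $\delta$ with $K\le2-2\delta$. The stated tuning has $\ell=\alpha L\tau^{-1/4}\le c$ and $\vartheta=c^2$. It also satisfies

$$\alpha\mu=\min\Big\{\frac{c\tau^{1/4}}\kappa,\ \frac1{\sqrt{\kappa\chi}}\Big\},\qquad \frac{\varsigma_2^2}{\alpha L}\ge\frac{c^2}{2\sqrt{\kappa\chi}} .$$

This gives the claimed bound. For $p<7/3$, use $1$ in place of $R$.

*(ii)* Use $1$ in place of $R$, and take $\delta=1/2$. The stated tuning has $\ell\le c$ and $\vartheta=c\alpha\mu\le c^2$. Lemma 2 applies with $\epsilon=c^2/(2\kappa\chi)$. ∎

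### D. Proof of Theorem 2

Since $p>1$, we have $n\ge2$. Take

$$f_{i,h}(x)=\tfrac12x^\top\operatorname{diag}(\mu,L,\dots,L)\,x-\Big(\sum_{l=1}^N\varphi_l(i)\Big)\mathbf 1^\top x .$$

Suppose that a tuning has time constant $\mathcal T$, and put $M=2\alpha\mu/\theta$.

*Step 1: mean dynamics.* In a coordinate of curvature $\sigma\in\{\mu,L\}$, local training gives

$$\mathbf x_{k+1}=d\,\mathbf x_k+\frac{1-d}{\alpha\sigma}\,y_k+\mathsf m_k,\qquad d=(1-\gamma\sigma)^\tau,$$

where $\mathsf m_k$ is a fixed linear combination of the centered gradient errors.

The mean of the $\varphi_1$-component is a nonzero multiple of $d^k$. Hence $d^2\le1-1/\mathcal T$, which implies $1-d\ge1/(2\mathcal T)$. Taking $\sigma=L$ also shows that $\gamma<2/L$.

For $l\ge2$, let $o_k$ and $\mathsf a_k$ be the components of $B\mathbf x_k$ and $a_k$ along the unit vector $B\varphi_l/\varsigma_l$. Up to additive centered noise, they obey

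$$o_{k+1}=(d-t)o_k+t\,\mathsf a_k,\qquad \mathsf a_{k+1}=\mathsf a_k-o_{k+1},\qquad t=(1-d)\frac{\mu\lambda_l}{\sigma M}>0 .$$

The characteristic polynomial is $\Psi(z)=z^2-(1+d-2t)z+d-t$. Call its roots $z_1,z_2$. The noiseless response $o_k^\circ$ to $(o_0,\mathsf a_0)=(0,1)$ has generating function

$$\sum_ko_k^\circ z^k=\frac{tz}{(1-z_1z)(1-z_2z)} .$$

Our instance has $o_0=0$ and $\mathsf a_0\ne0$ in every such mode, so $\mathbb Eo_k$ is a nonzero multiple of $o_k^\circ$. Both roots must therefore satisfy $|z_j|^2\le1-1/\mathcal T$. It follows that

$$\frac{1-d}t+2=\frac{\Psi'(1)}{\Psi(1)}=\sum_{j=1}^2\frac1{1-z_j}\le4\mathcal T,\qquad \Psi(-1)=2+2d-3t>0 .$$

Apply the first relation with $(\sigma,l)=(L,2)$. The second gives $t<4/3$, which we apply with $(\sigma,l)=(\mu,N)$. We obtain

$$\mathcal T\ge\frac{\kappa M}{4\lambda_2},\qquad \mathcal T\ge\frac{3\lambda_N}{8M}. \tag{19}$$

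Multiplying these bounds gives $\mathcal T^2\ge3\kappa\chi/32$, which proves (i).

*Step 2: gain of the noise loop.* From now on, restrict all vectors to the coordinate of curvature $\mu$. The variance formula for a stable second-order autoregression gives

$$\sum_k(o_k^\circ)^2=\frac t{1-d+t}\cdot\frac{1+d-t}{2+2d-3t}\ge\frac{\lambda_l}{2(\lambda_l+M)} .$$

A unit error in the entry $e_{ij,k}$ adds $(\varphi_l(i)-\varphi_l(j))/\sqrt{2\lambda_l}$ to $\mathsf a_{k+1}$ in mode $l$. The squared norm of the resulting response in $B\mathbf x$, summed over time, is thus at least $\frac14R_{ij}(M)$, where

$$R_{ij}(M)=\sum_{l\ge2}\frac{(\varphi_l(i)-\varphi_l(j))^2}{\lambda_l+M}.$$

The entries $e_{ij,k}$ are centered and have variances $2\omega\,\mathbb Ew_{ij,k}^2$. They are uncorrelated with one another, with the errors $\xi$, and with the gradient errors. Put $\Sigma=\sum_k\mathbb E\|w_k\|^2$. By linearity,

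$$\sum_{k\ge1}\mathbb E\|B\mathbf x_k\|^2\ge\frac\omega2\,\Sigma\,\min_{ij}R_{ij}(M).$$

On the other hand, $\Pi_-b_k=-B\mathbf x_{k+1}-2B\xi_{k+1}$, so $\mathbb E\|b_k\|^2\ge\mathbb E\|B\mathbf x_{k+1}\|^2$. The sum $\Sigma$ is finite by (18). Summing the equality in (5), with $w_0=0$, gives

$$(1-\omega)\Sigma\ge\sum_{k\ge1}\mathbb E\|B\mathbf x_k\|^2 .$$

The right-hand side is positive because $\mathbb EB\mathbf x_1\ne0$. Dividing by $\Sigma$, we conclude that

$$\min_{ij}R_{ij}(M)\le\frac{2(1-\omega)}\omega=R^\star. \tag{20}$$

*Step 3: consequences.* On any graph, $R_{ij}(M)\ge\underline R\,\lambda_2/(\lambda_2+M)$. Thus (20) gives $M/\lambda_2\ge\underline R/R^\star-1$, and (19) proves (ii).

On a ring, the nonzero eigenvalues are $4\sin^2(\pi j/N)\ge16j^2/N^2$ for $1\le j\le N/2$, each with multiplicity at most two. By symmetry, $R_{ij}(M)$ equals its average over the edges, so

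$$R_{ij}(M)=R-\frac1N\sum_{l\ge2}\frac M{\lambda_l+M}\ge R-2\int_0^\infty\frac{M\,dv}{16v^2+M}\ge R-\sqrt M .$$

Hence $M\ge(R-R^\star)^2$. Since $\lambda_2\le4/\chi$, the first bound in (19) proves (iii). ∎

### E. Proof of Theorem 3

We first check that, with Rand-$k$, $w_1\ne0$ with positive probability. If $X_0\ne0$, then $w_0\ne0$, and the claim follows from the equality in (5). If $X_0=0\ne X^*$, then $\alpha\nabla f(\mathbf x_0)-y_0=\alpha\nabla F(0)\ne0$. By (17), $X_1\ne0$ on $\Omega_0$, while (3) gives $\mathbb E[w_1\mid X_1]=\sqrt\theta\,PAX_1$. The claim follows because $PA$ is injective.

*Part (i).* The equality in (5) gives $\mathbb E\|w_k\|^2\ge\omega^{k-1}\mathbb E\|w_1\|^2$. Now apply (18) with $q=2$.

*Part (ii).* Fix an edge and a coordinate, and write the two corresponding entries of $w_k$ as $\sigma+\sigma'$ and $\sigma-\sigma'$. Let $I,I'$ be the independent Bernoulli$(1/p)$ indicators that these entries are transmitted. Both corresponding entries of $-\Pi_+e_k$ equal

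$$Y\sigma+Y'\sigma',\qquad Y=1-\tfrac p2(I+I'),\qquad Y'=\tfrac p2(I'-I). \tag{21}$$

If $p\ge2+\sqrt2$, then $\mathbb P(Y=1)=(1-1/p)^2\ge1/2$. So $1$ is a median of $Y$, and

$$\min_v\mathbb E|Y-v|=\mathbb E|Y-1|=1 .$$

By symmetry, $\mathbb E[Y'\mid Y]=0$. For every real $v$, Jensen's inequality therefore gives

$$\mathbb E|Y\sigma+Y'\sigma'+v|\ge\mathbb E|Y\sigma+v|\ge|\sigma| .$$

Since $b_k$ is conditionally independent of $e_k$, (3) shows that $\mathbb E\|\Pi_+w_k\|_1$ is nondecreasing. It is positive at $k=2$, because $\Pi_+w_2$ has conditional variance at least $\omega\|w_1\|^2$. Now apply (18) with $q=1$.

*Part (iii).* Linear convergence in mean implies almost sure linear convergence, by Markov's inequality and the Borel–Cantelli lemma. By Theorem 1, it remains to prove convergence in mean for $2\le p<2+\sqrt2$.

In this range, $Y$ is centered and its only positive value is $1$. Thus

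$$\omega_1:=\mathbb E|Y|=2(1-1/p)^2<1,\qquad \mathbb E|Y'|=1-1/p\le\omega_1 .$$

Use the norm $\|w\|_*=\|\Pi_+w\|_1+\|\Pi_-w\|_1$. By (21), $\mathbb E_k\|\Pi_+e_k\|_*\le\omega_1\|w_k\|_*$, and $\|\Pi_+e_k\|_*\le p\|w_k\|_*$ holds surely. Choose $q\in(1,2]$ with $p^{q-1}\omega_1<1$. Then

$$\mathbb E_k\|\Pi_+e_k\|_*^q\le p^{q-1}\omega_1\|w_k\|_*^q. \tag{22}$$

Apply Lemma 2 with $K=0$, $\delta=1/2$, $\eta=1/p$ and $\vartheta=(\alpha L)^2$, where $\alpha\le c/L$. Then $\epsilon=c'\alpha$ with $c'>0$ independent of $\alpha$. Jensen's inequality, subadditivity of $v\mapsto v^{q/2}$, and (9) give

$$\mathbb EW_{k+1}^{q/2}\le(1-c'\alpha/8)\,\mathbb EW_k^{q/2}+C\,\mathbb E\|w_k\|_*^q .$$

Similarly, (3), (10), (22) and Young's inequality give

$$\mathbb E\|w_{k+1}\|_*^q\le C\alpha^q\,\mathbb EW_k^{q/2}+\omega_2\,\mathbb E\|w_k\|_*^q .$$

Here $\omega_2<1$ and $C$ do not depend on $\alpha$.

The nonnegative $2\times2$ matrix of this recursion has spectral radius below one when $C^2\alpha^q<(1-\omega_2)c'\alpha/8$. Since $q>1$, this holds for all small $\alpha$. Hence $\mathbb E\|\mathbf x_k\|^q$ decays geometrically, and so does $\mathbb E\|\mathbf x_k\|$.

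*Part (iv).* Choose an edge for which $\Theta_k=\|w_{ij,k}\|^2+\|w_{ji,k}\|^2$ is positive at $k=0$. Given the history and $b_k$, the $(i,j)$ block of $\Pi_+w_{k+1}$ is Gaussian with covariance $\frac{(p-1)\Theta_k}{4n}I$. Its squared norm is at most $\Theta_{k+1}/2$.

A Gaussian vector $\mathsf g'$ in $\mathbb R^n$ with any mean and covariance $vI$ satisfies $\mathbb E\|\mathsf g'\|^{-2}\le1/((n-2)v)$. Therefore

$$\mathbb E\,\Theta_{k+1}^{-1}\le\frac{2n}{(p-1)(n-2)}\,\mathbb E\,\Theta_k^{-1},$$

and the factor is below one by assumption.

Block $i$ of $y_{k+1}$ is $\frac{\sqrt\theta}2(e_{ij,k}-e_{ji,k})$ plus a conditionally independent vector. The same Gaussian bound gives $\mathbb E\|y_{k+1}\|^{-2}\le C\,\mathbb E\,\Theta_k^{-1}$. These terms are summable, so $\|y_k\|\to\infty$ almost surely.

The events $\Omega_k$ are independent and have a fixed positive probability, so almost surely infinitely many occur. By (17), $(X_k)$ is unbounded. ∎

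**Remark 1.** The proof of part (iii) uses Rand-$k$ only to obtain a contraction of the form (22), in some norm and for some $q\in(1,2]$. For $b\ge2$, the unbiased $b$-bit quantizer of [1] satisfies $\|\mathcal C(x)-x\|_\infty\le\frac12\|x\|_\infty$. Hence $\|\Pi_+e_k\|_\infty\le\frac12\|w_k\|_\infty$. The same proof with $q=2$ gives a tuning that converges linearly in mean square.
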